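# Solving Nonlinear Binary Subproblems by Surrogate Steps: The Cost-Independent Randomized Complexity Is $\exp(n^{1/3+o(1)})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate subgradient method asks a subproblem solver only for a solution better than the current one. In this paper, the number of such steps needed to reach an optimal solution is determined up to a logarithmic factor in the exponent. The subproblem has $n$ binary variables and arbitrary real costs in a known range. The solver is a black box that accepts arbitrary linear prices and may return any improving solution. A randomized method with $\exp(O(n^{1/3}\log^{2/3}n))$ expected steps is developed, improving the bound $\exp(O(\sqrt n))$ given by random facet methods. Every randomized method is shown to need $\exp(\Omega(n^{1/3}))$ steps in the worst case, on costs that necessarily have very many digits. If the optimal value of the subproblem is known, $O(n^3\log n)$ expected steps suffice. The construction also gives a lower bound of $\exp(\Omega(n^{1/3}))$ for all randomized algorithms for Gärtner's abstract optimization problems.

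**Key Words.** Lagrangian relaxation, surrogate optimization, augmentation, abstract optimization problems, oracle complexity.

## 1. Introduction

Lagrangian relaxation splits a separable integer program by putting prices on its coupling constraints, and most of the work then goes into the subproblems. The surrogate subgradient method of Zhao, Luh, and Wang (Ref. 1) reduces this work. After the prices change, it asks only for a solution better than the one at hand. Its stepsize involves the optimal dual value, a requirement that later work set out to remove (Ref. 2). Behind these methods lies a basic question: how much weaker is an improving step than an exact solution?

For binary variables and linear costs, the answer is classical. Scaling reduces optimization to improvement (Refs. 3–4). With the rounding procedure of Frank and Tardos (Ref. 5), the number of steps is polynomial in the number $n$ of variables, whatever the costs are. The subproblems of Ref. 1, however, may have nonlinear costs, and such costs cannot be rounded by changing prices.

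For nonlinear costs, the closest earlier work is that of Gärtner on abstract optimization problems (Ref. 6). Building on the random facet methods of Refs. 7–8, he obtained $\exp(O(\sqrt n))$ expected steps. He also showed that deterministic algorithms need exponentially many. Subexponential lower bounds are known for particular randomized rules (Ref. 9). The exponential bound of Aldous (Ref. 10) concerns a weaker oracle that only evaluates points. A recent obstruction to bounds depending on the dimension alone (Ref. 11) concerns deterministic algorithms and general polyhedra. To the author's knowledge, no superpolynomial lower bound has been proved for all randomized methods in Gärtner's model or in the model with prices, and the exponent $1/2$ has not been improved in either.

In this paper, the exponent for the model with prices is shown to be $1/3$. The model is formulated in Section 2. It allows binary subproblems with arbitrary real costs in a known range, and arbitrary linear prices. In Section 3, polynomially many improving steps are shown to suffice when the optimal value is known. A method that does not need this value is developed in Section 4. Hard instances are constructed in Section 5, and the lower bounds are proved in Section 6. They also apply to abstract optimization problems, and to estimating the optimal multiplier of a single coupling constraint.

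Several ideas are borrowed. Section 3 combines geometric scaling (Ref. 4) with the isolation lemma (Refs. 12–13). Solving a random subproblem in order to discard half of the others is the principle of Refs. 6–8 and 14. The layers of Section 5 are a probabilistic counterpart of connected layer families (Ref. 15), and their rising thresholds resemble a construction for parallel search (Ref. 16).

## 2. Problem Description and Formulation

**2.1. Lagrangian Relaxation.** Consider the separable problem

$$\min \sum_{i=1}^I J_i(x_i),\qquad \text{s.t.}\quad \sum_{i=1}^I a_ix_i\le b,\quad x_i\in X_i\subseteq\{0,1\}^n. \tag{1}$$

Its dual function, to be maximized over $\lambda\ge0$, is

$$L(\lambda)=\sum_{i=1}^I\min_{x_i\in X_i}\,[J_i(x_i)+\lambda^Ta_ix_i]-\lambda^Tb. \tag{2}$$

With the index dropped, each subproblem has the form

$$F^*=\min_{x\in X}F(x),\qquad F(x)=J(x)+c^Tx. \tag{3}$$

The vector $c$ is known, and so is one point of $X$ with its cost. The cost $J$ is an arbitrary real function. Some bound on its range is assumed known, and after scaling $J:X\to[0,1]$. Throughout, $n\ge2$.

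**2.2. Surrogate Steps.** All further information comes from a solver. In a *cutoff call*, the solver receives prices $p\in R^n$ and a number $\theta$. It returns some $y\in X$ with

$$J(y)+p^Ty<\theta, \tag{4}$$

together with $J(y)$, or it reports correctly that there is none. A point satisfying (4) is said to *qualify*.

An *improvement call* is the special case $\theta=J(x)+p^Tx$, where $x$ is a point whose cost is already known. Improvement calls correspond to condition (28) of Ref. 1, and cutoff calls to its condition (14). Here the prices need not have the form $a_i^T\lambda$. The upper bounds use this freedom, and the lower bounds allow it.

Let $R(n)$ be the least worst-case expected number of improvement calls, over all randomized methods that always return a minimizer of (3). The worst case is taken over all subproblems and all solvers.

**Theorem 2.1.** There are constants $c_1,c_2>0$ such that, for all large $n$,

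$$\exp(c_1n^{1/3})\le R(n)\le\exp(c_2n^{1/3}\log^{2/3}n). \tag{5}$$

The same bounds hold if cutoff calls are allowed.

The upper bound is Theorem 4.1, and the lower bound follows from Theorem 6.2.

**2.3. Faces.** A *face* is obtained from $\{0,1\}^n$ by fixing some coordinates. Its dimension is the number of free coordinates. A *face call* names a face $Q$ and a point $x$, which need not lie in $Q$. It asks for $y\in Q\cap X$ with $F(y)<F(x)$.

If $F(x)$ is known, one cutoff call answers a face call. Add to $F(y)$ a penalty of $2+\|c\|_1$ for each fixed coordinate of $Q$ that $y$ violates, and use the cutoff $F(x)$. The penalty is affine in $y$, and one violation costs more than the range of $F$.

## 3. Improvement toward a Given Target

This section shows that improvement calls can simulate cutoff calls. Put

$$s(x)=F(x)-F^*,\qquad \kappa=1/(32n^2).$$

For binary vectors, $\|y-x\|_1$ is affine in $y$, so it can be included in the prices. A *round* at scale $\tau>0$ starts from a known point $x$ and has the following steps.

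**Step 1. Perturb the Prices.** Draw $w_1,\dots,w_n$ independently and uniformly from $\{0,2\kappa,\dots,2\kappa(4n-1)\}$. Set $G(y)=F(y)+\tau w^Ty$ and $\mu=\tau$.

**Step 2. Improve.** Ask for $y$ with $G(y)+\mu\|y-x\|_1<G(x)$. If one is returned, replace $x$ by $y$ and repeat this step.

**Step 3. Reduce the Penalty.** If $n\mu<\kappa\tau$, output $x'=x$. Otherwise, halve $\mu$ and go to Step 2.

On leaving Step 2, $G(x)\le\min_X G+n\mu$. Each successful call lowers $G$ by more than $\mu$. Hence each value of $\mu$ after the first takes at most $2n+1$ calls, and there are $O(\log n)$ values. Since $0\le w^Ty\le1/4$, the output satisfies

$$G(x')<\min_X G+\kappa\tau,\qquad s(x')<\tau/2. \tag{6}$$

**Proposition 3.1.** Suppose that rounds are run at scales $\tau_1\ge\tau_2\ge\cdots>0$, each scale being chosen before its vector $w$ is drawn. Let $x_j'$ be the output of round $j$. Suppose that

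$$\tau_{j+1}\le2s(x'_j)\quad\text{whenever round } j+2 \text{ takes place}. \tag{7}$$

Then the expected number of rounds is $O(n^2)$.

**Proof.** Define

$$\Psi_\tau(w)=\min_{y\in X}\,[s(y)/\tau+w^Ty]\in[0,1/4]. \tag{8}$$

This quantity does not decrease when $\tau$ decreases. Let $y_\tau(w)$ be a minimizer, chosen by a fixed rule. Call $w$ *isolating* at scale $\tau$ if every other point has value at least $\Psi_\tau(w)+\kappa$ in (8).

If $w$ is not isolating, then for some $i$ the minima over $y_i=1$ and over $y_i=0$ differ by less than $\kappa$. Their difference is $w_i$ plus a quantity independent of $w_i$. Given the other entries, this happens for at most one of the $4n$ values of $w_i$. Thus $w$ is isolating with probability at least $3/4$.

Let $\sigma(\tau)$ be a median of $s(y_\tau(w))$. Call a round *good* if its $w$ is isolating and $s(y_\tau(w))\le\sigma(\tau)$. Given the past, a round is good with probability at least $1/4$. By (6), a good round that runs to completion outputs $y_\tau(w)$.

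Suppose that round $j$ is good and is not one of the last two. Then (7) gives $\tau_{j+1}\le2\sigma(\tau_j)$. Consider the vectors $w$ that are isolating at scale $\tau_j$ and satisfy $s(y_{\tau_j}(w))\ge\sigma(\tau_j)$. They have probability at least $1/4$. For each of them, the value of $y_{\tau_j}(w)$ at scale $\tau_{j+1}$ is at least $1/2$, and every other value is at least $\Psi_{\tau_j}(w)+\kappa$. Averaging over $w$ gives

$$E_w\Psi_{\tau_{j+1}}(w)\ge E_w\Psi_{\tau_j}(w)+\kappa/4.$$

By (8), there are at most $1/\kappa+2$ good rounds. The expected number of rounds is therefore at most $4(1/\kappa+2)$. □

**Theorem 3.1.** Using only improvement calls, the following tasks can be done without error.

1. A cutoff call can be answered with $O(n^3\log n)$ expected calls.
2. If $F^*$ is known, a minimizer can be found with $O(n^3\log n)$ expected calls.
3. If $c=0$ and all costs are multiples of $1/C$ for a known integer $C\ge3$, a minimizer can be found with $O(n^3\log n+n^2\log\log C)$ expected calls.

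**Proof.** For part 1, take $c=p$. Stop as soon as a point with $F<\theta$ is known, even during a round. If the current point has $F(x)=\theta$, one improvement call finishes the task. Otherwise, run a round with $\tau=F(x)-\theta$. Its first value of $\mu$ takes at most two successful calls, since initially $G(x)\le\theta+5\tau/4$.

If the output has $F(x')-\theta\ge\tau/2$, then (6) gives $F^*>\theta$, and the answer is "none." Otherwise, continue from $x'$. The scales are decreasing.

To check (7), note that $\tau_{j+1}=s(x'_j)+F^*-\theta$. If $\tau_{j+1}>2s(x'_j)$, then $F^*-\theta>\tau_{j+1}/2$, so round $j+1$ is the last. Proposition 3.1 now proves part 1.

For part 2, take $\theta=F^*$. The procedure can then end only at a point with $F(x)=F^*$.

For part 3, test the optimality of the current point $x$ with one call. If $x$ is not optimal, a request for $y$ with $F(y)+\mu\|y-x\|_1<F(x)$ succeeds for $\mu<1/(nC)$ and fails for $\mu\ge1$. Binary search over powers of two finds, in $O(\log\log(nC))$ calls, a value $\tau$ with success at $\tau$ and failure at $2\tau$. Then

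$$\tau<s(x)\le2n\tau.$$

Run a round from $x$ at this scale, and repeat. The first value of $\mu$ takes $O(n)$ calls. The next scale is less than $s(x')<\tau/2$, so Proposition 3.1 applies. □

## 4. Random Subface Method

When $F^*$ is unknown, there is no target from which to read the scale. The method of this section uses face calls instead. Testing whether a face contains an improvement is much cheaper than optimizing over it, so many faces can be tested before one is optimized.

An incumbent $\bar x$ is maintained, initially the given point. A face is *live* if it contains $y\in X$ with $F(y)<F(\bar x)$, and *dead* otherwise. One face call decides which. Dead faces stay dead.

A free coordinate of a live face is *forced* if one way of fixing it gives a dead face. The *closure* of a live face is obtained by fixing every forced coordinate at its other value. It is found with at most $2n$ face calls, and it contains all improving points of the face.

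Fix an integer $h\ge1$, and let $K=\lceil e^{12h}\rceil$. For a face $Q$ of dimension $d>36h$, put

$$\Delta=\lceil\sqrt{hd}\,\rceil,\qquad\beta=\Delta/d.$$

Then $\Delta\le2\sqrt{hd}$ and $\beta\le1/3$. An *$l$-subface* of $Q$ fixes $l$ more coordinates. A live subface is *small* if its closure has dimension at most $d-\Delta$.

The procedure Solve$(Q)$ is as follows.

**Step 0. Enumerate.** If $d\le36h$, test the points of $Q$ one at a time, making each improving point the incumbent, and return.

**Step 1. Check the Face.** If $Q$ is dead, return.

**Step 2. Sample.** Choose $l$ uniformly from $\{0,\dots,\Delta\}$. Draw uniform $l$-subfaces independently until a live one $P$ is found, making at most $K$ draws.

**Step 3. Recurse.** If $P$ was found and is small, apply Solve to its closure. In all cases, go to Step 1.

The incumbent changes only in Step 0. Points returned by the other tests are ignored. When Solve$(Q)$ returns, $Q$ is dead. Applied to the whole cube, it therefore finds a minimizer.

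**Proposition 4.1.** Let $Q$ be live with $d>36h$, and let $\alpha_l$ be the fraction of its $l$-subfaces that are live. There is an $l\le\Delta$ such that $\alpha_l\ge e^{-12h}$ and at least a fraction $\beta$ of the live $l$-subfaces are small.

**Proof.** All live $\Delta$-subfaces are small. Let $l$ be the first index at which the fraction of small ones is at least $\beta$, and let $j<l$.

A uniform $(j+1)$-subface is obtained from a uniform $j$-subface by fixing a random free coordinate at a random value. If the $j$-subface is live and has $f$ forced coordinates, the result is dead with probability

$$f/[2(d-j)].$$

This is always at most $1/2$. If the subface is not small, then $f<\Delta$. Since $d-j\ge d/2$, the probability is then at most $\beta$. Consequently,

$$\alpha_{j+1}\ge(1-\beta-\beta/2)\alpha_j\ge e^{-3\beta}\alpha_j.$$

Since $\alpha_0=1$, it follows that $\alpha_l\ge e^{-3\Delta^2/d}\ge e^{-12h}$. □

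**Proposition 4.2.** The expected number of times that Solve$(Q)$ executes its own Step 2 is at most $12n^3$.

**Proof.** At the start of an iteration, fix an index $l$ given by Proposition 4.1. Order the small live $l$-subfaces by their minimum values of $F$. Call the iteration *successful* if it chooses this $l$, finds a live subface, and this subface is small and lies in the better half of the order, including the median.

A live subface is found with probability at least $1-(1-\alpha_l)^K\ge1/2$. When one is found, it is uniform among the live $l$-subfaces. Thus the probability of success is at least $\beta/[4(\Delta+1)]$.

After a success, the incumbent has the minimum value of the chosen subface. At least half of the small live $l$-subfaces are then dead, so $\alpha_l$ is multiplied by at most $1-\beta/2$. No $\alpha_l$ ever increases, and a success with index $l$ requires $\alpha_l\ge e^{-12h}$. Each index therefore has at most $1+24h/\beta$ successes. The expected number of iterations is at most

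$$\frac{4(\Delta+1)^2}{\beta}\Big(1+\frac{24h}{\beta}\Big)\le400hd^2\le12n^3.$$

□

**Theorem 4.1.** Problem (3) can be solved without error using $\exp(O(n^{1/3}\log^{2/3}n))$ expected face calls. The same bound holds for improvement calls.

**Proof.** Let $T_j$ be the worst-case expected number of face calls for faces with

$$\sqrt d\le6\sqrt h+j\sqrt h/2.$$

Then $T_0\le2^{36h}$. A recursive call has dimension at most $d-\Delta$, and $\sqrt{d-\Delta}\le\sqrt d-\sqrt h/2$. Proposition 4.2 gives

$$T_j\le1+12n^3(K+2n+1+T_{j-1}).$$

The whole cube is covered by $j=\lceil2\sqrt{n/h}\,\rceil$. The total is therefore

$$\exp\big(O(h+(1+\sqrt{n/h})\log n)\big).$$

Choose $h=\lceil(n\log^2n)^{1/3}\rceil$. By Section 2.3 and Theorem 3.1, each face call costs $O(n^3\log n)$ improvement calls in conditional expectation. □

## 5. Layered Instances

This section constructs a long sequence of random subsets of the cube, called layers. Their key property concerns a face chosen without knowledge of the later layers. Such a face is very unlikely to miss the current layer and meet a later one.

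Let $n$ be large, and put

$$k=\lfloor(n/128)^{1/3}\rfloor,\qquad N=2^k,\qquad H=4^k,\qquad q=2^{-1/(4k)}. \tag{9}$$

Form a rooted tree of depth $k$. A node of depth $j<k$ has

$$H^{4j+3}\ \text{children of type }0,\qquad H^{4j+1}\ \text{children of type }1. \tag{10}$$

The total number of nodes is at most $H^{2k(k+1)}\le2^{8k^3}\le2^{n/16}$. The *label* of a node is the sequence of types on its path from the root. The label of a leaf is read as a binary number in $\{0,\dots,N-1\}$, with the first digit most significant.

Each node $v$ receives a face $Q_v$, and the root receives the whole cube. Every other node draws an independent word in $\{0,1,*\}^n$. The letters are independent, with probabilities $1-q$, $1-q$, and $2q-1$. Starting from the face of its parent, the node fixes each free coordinate whose letter is not $*$ at that letter.

*Layer* $Y_t$ is the union of the faces of the leaves with label $t$. Layers are nonempty and may overlap.

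Say that $v$ *meets* a face $Q$ if $Q_v\cap Q\ne\emptyset$. In that case, define the *load*

$$\ell(Q,v)=\frac{\#\{\text{coordinates fixed in }Q\text{ and free in }Q_v\}}{8k^2}.$$

Given $Q_v$, the children of $v$ meet $Q$ independently, each with probability

$$q^{8k^2\ell(Q,v)}=H^{-\ell(Q,v)}. \tag{11}$$

Loads do not increase down the tree. A node of depth $j<k$ that meets $Q$ is *heavy* for $Q$ if its load exceeds $4j+4$.

The tree is *regular* if the following conditions hold.

- **(R1)** For every face $Q$ and every node $v$ of depth $j<k$ meeting $Q$: if $\ell(Q,v)\le4j$, a child of type 1 meets $Q$; and if $\ell(Q,v)\le4j+2$, a child of type 0 meets $Q$.
- **(R2)** For every face $Q$, at most $2n$ nodes meet $Q$ and have all their proper ancestors heavy for $Q$.
- **(R3)** Every $Q_v$ has dimension greater than $n/4$.

**Proposition 5.1.** The tree is regular with probability $1-o(1)$.

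**Proof.** By (10) and (11), each requirement in (R1) fails with probability at most $e^{-H}$ for a given node and face. There are $3^n$ faces, so (R1) fails with probability at most $2\cdot2^{n/16}3^ne^{-H}$. This tends to zero because $H=4^k$ and $n=O(k^3)$.

For (R2), fix $Q$. For a node $v$ meeting $Q$, define $W_v=1$ if $v$ is a leaf or is not heavy. Otherwise, let $W_v$ be one plus the sum of $W_u$ over its children $u$ meeting $Q$. At the root, this is the count in (R2).

Induction from the leaves shows that $E[2^{W_v}\mid Q_v]\le3$. Only heavy nodes need to be checked. For such a node, the expected number of children meeting $Q$ is at most $H^{-1}+H^{-3}\le1/5$. The subtrees of the children are conditionally independent, so

$$E[2^{W_v}\mid Q_v]\le2\prod_{u\text{ child of }v}\big(1+2H^{-\ell(Q,v)}\big)\le2e^{2/5}<3.$$

By Markov's inequality and a union bound over faces, (R2) fails with probability at most $3\cdot3^n4^{-n}$.

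For (R3), fix a node. Its coordinates are free independently, each with probability at least

$$(2q-1)^k\ge1-2k(1-q)\ge1-(\ln2)/2>1/2.$$

Hoeffding's inequality and a union bound over nodes give a failure probability of at most $2^{n/16}e^{-n/8}$. □

Let $\mathcal F_t$ consist of the random words of the leaves with labels at most $t$ and of their ancestors. It determines $Y_0,\dots,Y_t$.

**Proposition 5.2.** Let $0\le t\le N-2$. Let the face $Q$ be determined by $\mathcal F_t$ and by random variables independent of the tree. The probability that the following three events all occur is at most $2n/H$:

1. The tree is regular.
2. The face $Q$ is a single point, or $Q\cap Y_t=\emptyset$.
3. The face $Q$ intersects a layer with index greater than $t$.

**Proof.** Call a node *current* if its label is a prefix of the $k$-digit expansion of $t$. Let $V$ be the set of current nonleaf nodes that meet $Q$ and for which the next digit of $t$ is 0.

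Every leaf with label greater than $t$ lies in the subtree of a type 1 child of a current node whose next digit is 0. The words of these children are independent of $\mathcal F_t$ and $Q$. By (11), the conditional probability of event 3 is at most

$$Z=\sum_{v\in V}H^{\,4j(v)+1-\ell(Q,v)},$$

where $j(v)$ is the depth of $v$. The number $Z$ is determined by $\mathcal F_t$ and $Q$. It is therefore enough to show that events 1 and 2 imply $Z\le2n/H$.

First let $Q$ be a point. By (R3), every node meeting $Q$ has load greater than $n/(32k^2)\ge4k$. Every such nonleaf node is heavy. Hence $|V|\le2n$ by (R2), and each term of $Z$ is at most $1/H$.

Now let $Q$ miss $Y_t$, so that no current leaf meets $Q$. Every current node of depth $j<k$ meeting $Q$ has load greater than $4j$. Otherwise, since loads do not increase, repeated use of (R1) would lead to a current leaf meeting $Q$.

Suppose that a current node $v$ of depth $j$ has a current child meeting $Q$. That child is not a leaf, so its load exceeds $4j+4$. Thus $v$ is heavy. This has two consequences.

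First, all proper ancestors of a node in $V$ are heavy, so $|V|\le2n$ by (R2). Second, every $v\in V$ has load greater than $4j(v)+2$. Otherwise, (R1) would give it a type 0 child meeting $Q$. This child would be current, and $v$ would be heavy, a contradiction. Again each term of $Z$ is at most $1/H$. □

## 6. Lower Bounds

Define the truncated and full ranks of a point by

$$r_t(x)=\max\big(\{0\}\cup\{j\le t:x\in Y_j\}\big),\qquad r(x)=r_{N-1}(x).$$

In the random instances below, $X$ is the whole cube, and a higher rank means a lower cost $J$. Let $J_t$ be defined like $J$, with $r_t$ in place of $r$. The solver returns the qualifying point of largest cost, with ties broken lexicographically. The method may also make *value calls*, which return the cost of any point. Its computation between calls is unrestricted. The initial point is the zero vector.

In the *reference run* of a method, the initial cost is taken from $J_0$, and call $t$ is answered using $J_t$. Call $t$ of this run depends on the tree only through $\mathcal F_{t-1}$, and its answer only through $\mathcal F_t$. If every reference answer equals the true answer to the same call, the reference run is the true run.

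The following observation is used in both proofs.

**(O)** Suppose that the solver for $J_t$ returns $y$, and that $r(y)\le t$. With the same face or prices and the same cutoff, the solver for $J$ returns $y$ with the same cost.

Indeed, $J=J_t$ on points of rank at most $t$, and under $J$ all other points are cheaper than $y$.

**6.1. Methods That Fix Variables.** Take $c=0$ and

$$J(x)=-2^nr(x)+\sum_{i=1}^n2^{i-1}x_i. \tag{12}$$

These costs are distinct integers with $O(n)$ bits. Rescaling them to $[0,1]$ has no effect on face calls. A face call may name any point $x$, and it also reveals $J(x)$.

**Theorem 6.1.** Any randomized method making at most $N-2$ face calls and value calls finds the minimizer of the random cost (12) with probability $o(1)$, uniformly over methods.

**Proof.** A value call is a special case of a face call. Let $(Q,x)$ be call $t$ of the reference run. Consider the following events:

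- The point $x$ has $r(x)\ge t$.
- The face $Q$ misses $Y_t$ and intersects a later layer.
- A point $y$ is returned, and $r(y)>t$.

Apply Proposition 5.2 with index $t-1$ to the first event, and with index $t$ to the others. Each occurs together with regularity with probability at most $2n/H$.

Suppose that none occurs. Then $J(x)=J_t(x)$. If a point is returned, (O) shows that the answer is the true one. If none is returned, then $Q$ misses $Y_t$, because every point of $Y_t$ is cheaper than $x$ under $J_t$. Hence $Q$ misses all later layers, and again the answer is true.

By Proposition 5.2, each of two further events occurs together with regularity with probability at most $2n/H$: the initial point has positive rank, or the reference output lies in $Y_{N-1}$. The minimizer lies in $Y_{N-1}$. The probability of success is therefore at most

$$P(\text{the tree is not regular})+6nN/H=o(1).$$

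□

In an abstract optimization problem (Ref. 6), the subsets of an $n$-element set are linearly ordered. Given $B\subseteq S$, an oracle returns a subset of $S$ better than $B$, or reports that there is none. The task is to find the best subset.

**Corollary 6.1.** Every randomized algorithm that solves abstract optimization problems on $n$ elements with probability at least $2/3$ needs $\exp(\Omega(n^{1/3}))$ expected oracle calls and comparisons in the worst case.

**Proof.** Order the subsets by (12). The subsets of $S$ form a face, so an oracle call is a face call. A comparison takes two value calls. Apply Theorem 6.1. □

**6.2. Methods with Arbitrary Prices.** Prices and numerical cutoffs defeat the costs (12). To protect the layers, the scale of their costs must also be hidden.

Add one binary variable $z$, and place all layers in the face $z=1$. Points with $z=0$ have rank zero. Put $\Lambda=n+2$. For $t=1,\dots,N-1$, draw $u_t$ uniformly from $\{1,\dots,H^{N-t}\}$, independently of each other and of the tree. Define

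$$C=\Lambda^{2H^{N-1}},\qquad\gamma_0=0,\qquad\gamma_t=\Lambda^{u_1+\dots+u_t}/C,\qquad J(x)=1-\gamma_{r(x)}. \tag{13}$$

The costs lie in $[0,1]$. Impose the single coupling constraint $2z\le1$. The dual function and its maximizer are

$$L(\lambda)=\min\{1-\lambda,\ 1-\gamma_{N-1}+\lambda\},\qquad\lambda^*=\gamma_{N-1}/2. \tag{14}$$

**Theorem 6.2.** Let a randomized method make at most $N-2$ cutoff calls and value calls on the random instance (13), with arbitrary real prices and cutoffs. Let it output a point and a number. With probability $1-o(1)$, uniformly over methods, the point does not minimize $J$ and the number is outside $[\lambda^*/2,\,2\lambda^*]$.

**Proof.** Suppose that call $t$ of the reference run is a cutoff call $(p,\theta)$. Let $x^p$ minimize $p^Tx$ over the cube, and put $\delta=1+p^Tx^p-\theta$. Under $J$, a point $y$ qualifies exactly when

$$\delta+\sum_{i:\,y_i\ne x^p_i}|p_i|<\gamma_{r(y)}. \tag{15}$$

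Call the query *separated* if none of the $n+2$ numbers $\delta,|p_1|,\dots,|p_{n+1}|$ lies in $[\gamma_t/\Lambda,\,\gamma_{N-1}]$.

The query is independent of $u_t$, and always

$$\gamma_{N-1}\le\gamma_t\Lambda^{2H^{N-t-1}}.$$

Fix the query and $u_1,\dots,u_{t-1}$. A given number lies in $[\gamma_t/\Lambda,\,\gamma_t\Lambda^{2H^{N-t-1}}]$ for at most $2H^{N-t-1}+2$ of the $H^{N-t}$ values of $u_t$. Thus the query fails to be separated with probability at most $4(n+2)/H$.

Let $Q$ be the face that fixes $y_i=x_i^p$ whenever $|p_i|\ge\gamma_t/\Lambda$. It depends on the tree only through $\mathcal F_{t-1}$. Its part with $z=1$ is either empty or a face of the original cube. By Proposition 5.2, each of the following events occurs together with regularity with probability at most $2n/H$:

- The face $Q$ misses $Y_t$ and intersects a later layer.
- A point $y$ is returned, and $r(y)>t$.

Assume that the query is separated and neither event occurs. If a point is returned, the answer is the true one by (O).

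Suppose that none is returned. Then $\delta\ge0$, since $x^p$ does not qualify under $J_t$. If $\delta>\gamma_{N-1}$, no point satisfies (15), and the answer is true. Otherwise, $\delta<\gamma_t/\Lambda$. The left side of (15) is then less than $\gamma_t$ on $Q$ and greater than $\gamma_{N-1}$ outside $Q$. In particular, no point outside $Q$ qualifies under $J$.

Any point of $Q\cap Y_t$ would have qualified under $J_t$. Hence $Q$ misses $Y_t$, and therefore all later layers. Thus $J=J_t$ on $Q$, and the answer "none" is true.

A value call at time $t$ is answered correctly unless its point has rank greater than $t$. Proposition 5.2 covers this event, and also the initial point. Summing over the calls, the reference run and the true run agree except with probability

$$P(\text{the tree is not regular})+O(nN/H)=o(1).$$

Finally, the reference output depends only on $\mathcal F_{N-2}$, on $u_1,\dots,u_{N-2}$, and on the method's own randomness. By Propositions 5.1 and 5.2, its point lies in $Y_{N-1}$ with probability $o(1)$. Since $\Lambda>4$, its number is within a factor two of $\lambda^*$ for at most one of the $H$ values of $u_{N-1}$. □

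A method that always finds a minimizer must therefore make more than $N-2$ calls with probability $1-o(1)$. Since $N=\exp(\Omega(n^{1/3}))$, this completes the proof of Theorem 2.1.

The costs (13) are multiples of $1/C$, where $\log\log C=\Theta(N\log N)$. Theorem 3.1 shows that any superpolynomial lower bound requires $\log\log C$ to be superpolynomial. Conversely, these instances need $\Omega(\log\log C/\log\log\log C)$ calls, so the dependence on $C$ in that theorem is nearly best possible.

**6.3. Separable Problems.** The bounds add over subproblems.

**Corollary 6.2.** Consider $I$ subproblems with $n$ binary variables each and arbitrary costs in a known range. Suppose that each improvement call addresses one subproblem. The optimal worst-case expected number of calls for evaluating (2) without error is $I\exp(n^{1/3+o(1)})$.

**Proof.** For the upper bound, apply Theorem 4.1 to each subproblem. For the lower bound, take $\lambda=0$ and $I$ independent copies of (13), with $n-1$ in place of $n$. Fix all copies except the $i$th. The value $L(0)$ then determines its minimum cost, and hence its number $\lambda^*$ in (14). By Theorem 6.2, this copy receives at least $(1-o(1))(N-2)$ calls in expectation. Sum over $i$. □

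## 7. Conclusions

For binary subproblems with arbitrary real costs in a known range and unrestricted linear prices, one exact solution is worth $\exp(n^{1/3+o(1)})$ improving steps in the worst case. The cost-independent polynomial equivalence known for linear costs thus fails for nonlinear ones, even with randomization. Knowing the optimal value of the subproblem restores it. The lower bound covers every rule for choosing multipliers and cutoffs that treats the solver as a black box, and it holds already for estimating one multiplier.

The upper bound concerns the evaluation of the dual function, and maximization of the dual with many constraints is not treated here. A factor $\log^{2/3}n$ separates the two exponents in (5). For abstract optimization problems, where the prices used in Section 3 are unavailable, the exponent is shown only to lie between $1/3$ and $1/2$.
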